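# A SHARP NOISE THRESHOLD FOR WASSERSTEIN MINIMAX REGRET IN RANK-DEFICIENT RIDGE LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimizing worst-case regret over a Wasserstein ball requires a nonconcave maximization over both a shifted distribution and its oracle predictor. Exact efficient methods are known for least squares and for the scalar newsvendor problem. We give one for logistic regression and identify where it must fail. We consider ridge-regularized linear predictors and a modality-weighted type-2 ball that moves features and keeps labels fixed. Suppose that the features of the least protected modality are rank-deficient, as happens when its dimension exceeds the sample size. Then the optimal regret can be attained within $\varepsilon$, in time polynomial in the input size, its magnitude and $1/\varepsilon$, under either of two noise conditions. The first is that the oracle's Brier score exceeds $\beta_\star=0.0679\ldots$ throughout the ball. The second is that the optimal soft-margin SVM objective of the sample is at least $2/3$, and it covers every radius. The constant $\beta_\star$ is sharp: with any smaller constant, finding a predictor within some fixed factor of optimal is NP-hard. Without rank deficiency, the problem is NP-hard even when both noise conditions hold. Under rank deficiency alone, the algorithm handles every nonnegative smooth convex loss with an additive error quadratic in the radius.

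## 1 Introduction

Distributionally robust optimization (DRO) minimizes the largest risk over a set $\mathcal U_\rho$ of plausible distributions. This maximum can be dominated by distributions on which every predictor does badly. Minimax regret optimization (Agarwal & Zhang, 2022) subtracts the unavoidable part:

$$\min_w\ \sup_{Q\in\mathcal U_\rho}\Big(R_Q(w)-\min_b R_Q(b)\Big).$$

Anonymous (n.d.) proposes this criterion for multimodal learning under the name WDRO-MRO, with a modality-weighted Wasserstein ball and logistic regression as the main application. That paper states convex reformulations. Their derivation, in its Appendix F.4, replaces the supremum of a difference by a difference of suprema, which is not valid in general. We take its question as our starting point and use none of its results.

The question is whether the regret-optimal classifier can be computed. Nietert & Kuhn (2026) give an exact convex reformulation for least squares, where regret depends only on second moments. Fiechtner & Blanchet (2025) solve the scalar newsvendor problem and show that evaluating regret is NP-hard for max-affine losses. Neither result decides the logistic case.

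We show that the answer depends on rank and on noise. A feature direction unused by the sample lets the adversary write the labels into the features, where the oracle can read them. This direction removes a nonconvex norm constraint from the adversary's problem. When the labels are noisy, it also makes the transport budget so valuable that its price outweighs the curvature of the learner's loss. What remains is concave except in one scalar variable.

The paper makes three contributions:

- **Algorithm:** For smooth convex losses with such a spare direction, we minimize a convex upper bound on the regret in polynomial time. The bound is within $O(\rho^2)$ of the regret (Theorem 3.1).
- **Exactness:** The bound has the same minimizer and minimum as the regret when the oracle's residuals are large enough (Theorem 3.2). For logistic regression, either noise condition in the abstract suffices (Theorem 4.1).
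- **Sharpness:** Unless P = NP, the Brier threshold cannot be lowered and the spare direction cannot be dropped (Theorem 4.2). This hardness applies to finding a predictor, even up to a constant factor.

## 2 Problem Formulation and Preliminaries

The sample is $(x_i,y_i)_{i\le N}$, where $x_i=(x_{i1},\dots,x_{iK})\in\mathbb R^d$ has $K$ modalities and $d\ge2$. We write $\mathbb E_N$ for the average over $i$ and $|\cdot|$ for the Euclidean norm.

**Definition 2.1 (Multimodal ambiguity set).** Given weights $\alpha_k>0$ and a radius $\rho>0$, the set $\mathcal U_\rho$ consists of the laws of $(x_J+\Delta,\,y_J)$. Here $J$ is uniform on $\{1,\dots,N\}$, and $\Delta$ is any random vector, possibly dependent on $J$, with $\mathbb E\sum_k\alpha_k|\Delta_k|^2\le\rho^2$. This is the type-2 Wasserstein ball with immovable labels, and it is convex.

**Definition 2.2 (Risk and regret).** Given ridge parameters $\mu_k>0$, let

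$$R_Q(w)=\mathbb E_Q\,\ell(y,w^\top x)+\tfrac12\sum_k\mu_k|w_k|^2,\qquad \phi(w)=\sup_{Q\in\mathcal U_\rho}\big[R_Q(w)-R_Q(b_Q)\big],$$

where the *oracle* $b_Q$ minimizes $R_Q$. Both players pay the penalty. We write $w^\star$ for the minimizer of $\phi$ and $\phi^\star$ for its minimum.

From now on we rescale modality $k$ of $x$ by $\sqrt{\alpha_k}$ and that of $w$ by $1/\sqrt{\alpha_k}$. The budget becomes $\mathbb E|\Delta|^2\le\rho^2$. The penalty becomes $\frac12w^\top Dw$ with $D=\operatorname{diag}(\mu_k\alpha_kI)$. Put $\nu=\min_k\mu_k\alpha_k$, and call a modality attaining this minimum *least protected*.

**Assumption 2.1 (Loss).** Each $\ell_i=\ell(y_i,\cdot)$ is nonnegative and convex, with an $L$-Lipschitz derivative.

**Assumption 2.2 (Spare direction).** Some unit vector $e$ satisfies $De=\nu e$ and $e^\top x_i=0$ for all $i$.

Assumption 2.2 holds if the features of a least protected modality do not span their space. More than $N$ coordinates, or one linear dependence among the columns, is enough.

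Let $\Lambda\ge1$ bound $L$, $\rho^{\pm1}$, $1/\nu$, $\|D\|$, and all $|x_i|$, $\ell_i(0)$ and $|\ell_i'(0)|$. We say that the problem is *solved efficiently* if a predictor with $\phi(w)\le\phi^\star+\varepsilon$ is found using $\operatorname{poly}(N,d,\Lambda,1/\varepsilon)$ arithmetic operations and evaluations of $\ell_i,\ell_i'$.

**Remark 2.1 (Role of the penalty).** Under Assumption 2.2, an arbitrarily small shift along $y_ie$ makes binary labels separable. An unpenalized logistic oracle then has infimal risk zero, so regret reduces to risk. Fiechtner & Blanchet (2025, Example 1) observe a similar degeneracy for least squares.

## 3 Theoretical Analysis

Section 3.1 introduces an upper bound on the regret, Section 3.2 minimizes it, and Section 3.3 shows when it is exact. Assumptions 2.1 and 2.2 hold throughout this section. The proofs are in Appendix B.

### 3.1 Basic Optimization Properties

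For $\delta=(\delta_1,\dots,\delta_N)$, put $\|\delta\|^2=\mathbb E_N|\delta_i|^2$, and let $Q_\delta$ be the empirical law of $(x_i+\delta_i,y_i)$. We refund the adversary for unused budget at the price $\lambda_w=L|w|^2/2$:

$$F(w;b,\delta)=R_{Q_\delta}(w)-R_{Q_\delta}(b)+\lambda_w\big(\rho^2-\|\delta\|^2\big),\qquad \bar\phi(w)=\max_{b\in\mathbb R^d,\ \|\delta\|\le\rho}F(w;b,\delta).$$

**Proposition 3.1 (Convex upper bound).** We have $\phi(w)\le\bar\phi(w)\le\phi(w)+\lambda_w\rho^2$. The function $\bar\phi(w)-\frac12w^\top Dw$ is convex. The unique minimizer $\bar w$ of $\bar\phi$ is orthogonal to $e$. Both $\bar w$ and all oracles have norm at most $B=\sqrt2\Lambda$.

### 3.2 Computational Properties

#### 3.2.1 Hidden Convexity

Fix $w\perp e$, and write $w=|w|\omega$ with a unit vector $\omega\perp e$. For $c\in\mathbb R$, let $V(c)$ be the value of the following program in $b\in\mathbb R^d$, $r>0$ and $\eta,\xi\in\mathbb R^N$:

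$$
\begin{aligned}
\sup\quad&\mathbb E_N\Big[\ell_i(w^\top x_i+|w|\eta_i)-\lambda_w\Big(\eta_i^2+\frac{\xi_i^2}{r}\Big)-\ell_i(b^\top x_i+c\eta_i+\xi_i)\Big]\\
&\quad+\lambda_w\rho^2+\tfrac12w^\top Dw-\tfrac12b^\top(D-\nu I)b-\tfrac\nu2(c^2+r)\\
\text{s.t.}\quad&\omega^\top b=c,\qquad |b|^2\le c^2+r,\qquad \mathbb E_N\big[\eta_i^2+\xi_i^2/r\big]\le\rho^2 .
\end{aligned}\tag{1}
$$

**Proposition 3.2 (Hidden convexity).** Program (1) maximizes a concave function over a convex set, and $\bar\phi(w)=\sup_cV(c)$. Every feasible point can be converted explicitly into a pair $(b',\delta)$ with $\|\delta\|\le\rho$ whose value $F(w;b',\delta)$ equals its objective value.

#### 3.2.2 Solver and Convergence Guarantee

**Algorithm 1.** The parameters are a mesh $\varepsilon'$, a step size, and a number of rounds $T$.

1. Start at $w=0$, and repeat steps 2–4 for $T$ rounds.
2. For each $c\in\varepsilon'\mathbb Z\cap[-B,B]$, solve (1) to accuracy $\varepsilon/3$ with $r\in[\varepsilon'^2,(B+1)^2]$.
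3. Convert the best solution into a pair $(b',\delta)$.
4. Take a step along $-\nabla_wF(w;b',\delta)$, and project onto $\{w\perp e:|w|\le B\}$.
5. Return the average $\hat w$ of the iterates.

**Theorem 3.1 (Polynomial-time guarantee).** With suitable parameters, Algorithm 1 uses $\operatorname{poly}(N,d,\Lambda,1/\varepsilon)$ operations and attains $\bar\phi(\hat w)\le\min\bar\phi+\varepsilon$. In particular,

$$\phi(\hat w)\le\phi^\star+\tfrac L2|w^\star|^2\rho^2+\varepsilon .$$

### 3.3 Exactness Properties

Call the relaxation *exact* if $\min\bar\phi=\phi^\star$. In that case $\bar w=w^\star$, and Algorithm 1 solves the original problem efficiently. Call a maximizer $(b,\delta)$ of $F(\bar w;\cdot,\cdot)$ *slack* if $\|\delta\|<\rho$.

**Lemma 3.1 (Unused budget forces small residuals).**

(i) If no maximizer is slack, the relaxation is exact.

(ii) Some $\bar Q\in\mathcal U_\rho$ satisfies $|\bar w|\le|b_{\bar Q}|$.

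(iii) Every slack maximizer satisfies $b=b_{Q_\delta}$ and $\mathbb E_N\,\ell_i'\big(b^\top(x_i+\delta_i)\big)^2\le L\nu|\bar w|^2$.

The three parts combine directly to give the following criterion.

**Theorem 3.2 (Exactness for smooth losses).** The relaxation is exact if

$$\mathbb E_Q\,\ell'(y,b_Q^\top x)^2>L\nu\,|b_{Q'}|^2\qquad\text{for all }Q,Q'\in\mathcal U_\rho .$$

## 4 Application: WDRO-MRO for Logistic Regression

Let $y\in\{\pm1\}$ and $\ell(y,v)=\log(1+e^{-yv})$, so that $L=1/4$. We measure noise in two ways:

$$\operatorname{Brier}(Q)=\mathbb E_Q\big(1+e^{\,y\,b_Q^\top x}\big)^{-2},\qquad S=\min_w\Big\{\mathbb E_N(1-y_iw^\top x_i)_++\tfrac12w^\top Dw\Big\}.$$

The first is the oracle's Brier score, for which an uninformative prediction scores $1/4$. The second is the optimal SVM objective, for which the zero predictor scores $1$. The value $S$ does not involve $\rho$ and is computed by one convex program.

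Let $\tau_\star=0.2606\ldots$ solve $\log\frac{1-\tau}{\tau}=4\tau$, and put $\beta_\star=\tau_\star^2=0.0679\ldots$. The proofs for this section are in Appendix C.

### 4.1 Tractable Regimes

**Theorem 4.1 (Noise gives tractability).** Under Assumption 2.2, the relaxation is exact, and Algorithm 1 solves the problem efficiently, in each of the following cases:

(i) $\operatorname{Brier}(Q)>\beta_\star$ for every $Q\in\mathcal U_\rho$.

(ii) $S\ge2/3$, for any radius $\rho>0$.

**Corollary 4.1 (Random label noise).** Fix features satisfying Assumption 2.2. Let the labels be independent, each taking either value with probability at least $\eta>1/3$. With probability $1-O_\eta\big((1+\mathbb E_N|x_i|^2/\nu)/N\big)$, the relaxation is exact at all radii simultaneously.

### 4.2 Matching Hardness

**Theorem 4.2 (Sharpness).** Take one modality with $\alpha_1=\mu_1=1$. For each class below there is a constant $\kappa>0$ such that finding $w$ with $\phi(w)\le(1+\kappa)\phi^\star$ is NP-hard.

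(a) For any fixed $\beta<\beta_\star$: instances that satisfy Assumption 2.2 and have $\operatorname{Brier}(Q)>\beta$ throughout $\mathcal U_\rho$.

(b) For any fixed $\beta<1/4$ and $S_0<1$: full-rank instances that have $S>S_0$ and $\operatorname{Brier}(Q)>\beta$ throughout $\mathcal U_\rho$.

The hard instances have polynomially bounded $\Lambda$, with $\phi^\star=\Theta(\rho^2)$ and $|w^\star|=\Theta(1)$.

Unless P = NP, neither class can therefore be solved within $\varepsilon$ in time polynomial in the input size, $\Lambda$ and $1/\varepsilon$. Part (a) also shows that the term $|w^\star|^2\rho^2$ in Theorem 3.1 is necessary up to a constant factor.

*Table 1: Complexity of ridge-logistic minimax regret over type-2 balls.*

| Noise condition | With a spare direction | Full rank |
|---|---|---|
| Brier $>\beta$ on the ball, $\beta<\beta_\star$ | NP-hard | NP-hard |
| Brier $>\beta$ on the ball, $\beta_\star\le\beta<1/4$ | Efficient | NP-hard |
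| $S\ge2/3$, arbitrary radius | Efficient | NP-hard |

**Remark 4.1.** The sufficiently noisy instances in (b) become tractable when one all-zero feature is appended. This changes the game, because the adversary can move mass along the new coordinate.

## 5 Conclusion and Future Work

With a spare direction, the complexity of ridge-logistic Wasserstein minimax regret changes at the Brier score $\beta_\star$. A condition on the sample alone, $S\ge2/3$, gives tractability at every radius. We do not claim that $2/3$ is optimal.

**Outlook.** We leave open (i) the best constant in that condition, (ii) running time polynomial in $\log(1/\varepsilon)$, and (iii) other transport orders, multiclass losses and nonlinear fusion models.

## References

A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

Anonymous. Wasserstein distributionally robust minimax regret optimization for multimodal machine learning. Manuscript under review, n.d.

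A. Beck and A. Ben-Tal. On the solution of the Tikhonov regularization of the total least squares problem. *SIAM J. Optim.*, 17, 2006.

A. Ben-Tal and M. Teboulle. Hidden convexity in some nonconvex quadratically constrained quadratic programming. *Math. Program.*, 72, 1996.

J. Bi and T. Zhang. Support vector classification with input data uncertainty. *Advances in NIPS 17*, 2005.

H. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica*, 10, 1990.

Y. Cho and I. Yang. Wasserstein distributionally robust regret minimization. *IEEE Control Systems Letters*, 8, 2024.

L.-B. Fiechtner and J. Blanchet. Wasserstein distributionally robust regret optimization. arXiv:2504.10796, 2025 (revised version).

J. Håstad. Some optimal inapproximability results. *J. ACM*, 48, 2001.

J. Moré and D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 4, 1983.

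Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. Nietert and D. Kuhn. Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109, 2026.

M. Norton, A. Takeda, and A. Mafusalov. Optimistic robust optimization with applications to machine learning. arXiv:1711.07511, 2017.

A. Sinha, H. Namkoong, and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

## A Related Work

### A.1 Minimax Regret Optimization

Cho & Yang (2024) and Fiechtner & Blanchet (2025) develop relaxations of Wasserstein regret. The latter obtain an $O(\rho)$ gap for a class of max-affine losses, and they prove that empirical risk minimization is optimal for jointly quadratic losses. They also derive a second-order expansion at small radii. Step 4 of Appendix C.3 is a uniform version of that expansion for our instances.

Nietert & Kuhn (2026) give the closest exact result. It covers multivariate least squares without rank or noise conditions, using the geometry of second moments.

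### A.2 Robust Optimization and Hidden Convexity

Sinha et al. (2018) observed that a transport price above the curvature of the loss makes the DRO adversary's problem concave. We use this observation. For regret it leaves the joint choice of oracle and shift nonconcave.

Filling a norm constraint along a null direction is familiar from trust-region problems (Moré & Sorensen, 1983; Ben-Tal & Teboulle, 1996). Scalar search appears in regularized total least squares (Beck & Ben-Tal, 2006). At $w=0$, our inner problem is an optimistic learning problem of the kind studied by Bi & Zhang (2005) and Norton et al. (2017). Our reduction passes through norm maximization over a parallelotope, whose hardness is due to Bodlaender et al. (1990).

## B Proofs of Section 3

### B.1 Proof of Proposition 3.1

Every oracle satisfies $\frac\nu2|b_Q|^2\le R_Q(0)\le\Lambda$, so $|b_Q|\le B$. For fixed $\delta$, the best $b$ is $b_{Q_\delta}$. Hence $\bar\phi$ is a maximum over a compact set.

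Let $Q$ be the law of $(x_J+\Delta,y_J)$, and put $\delta_i=\mathbb E[\Delta\mid J=i]$. Then $\|\delta\|\le\rho$. By smoothness and convexity, the map

$$\Delta\mapsto\ell_i\big(w^\top(x_i+\Delta)\big)-\lambda_w|\Delta|^2-\ell_i\big(b_Q^\top(x_i+\Delta)\big)$$

is concave. Add $\lambda_w(\rho^2-\mathbb E|\Delta|^2)\ge0$ to the regret under $Q$ and apply Jensen's inequality. The result is at most $F(w;b_Q,\delta)$, so $\phi\le\bar\phi$. The other inequality holds because $Q_\delta\in\mathcal U_\rho$.

Each $F(w;b,\delta)-\frac12w^\top Dw$ is convex in $w$, and so is their maximum. Reflecting $w$, $b$ and all $\delta_i$ in $e^\perp$ preserves $F$. By uniqueness, $\bar w\perp e$. Finally, strong convexity gives

$$\tfrac12\bar w^\top D\bar w\le\bar\phi(0)-\bar\phi(\bar w).\tag{2}$$

The right side is at most $\Lambda$, so $|\bar w|\le B$. ∎

### B.2 Proof of Proposition 3.2

The map $\eta\mapsto\ell_i(w^\top x_i+|w|\eta)-\lambda_w\eta^2$ is concave, $\xi^2/r$ is jointly convex, and $D-\nu I\succeq0$. This proves the first claim.

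**From (1) to a pair.** Given a feasible point, choose $s\in\mathbb R$ so that $b'=b+se$ satisfies $|b'|^2=c^2+r$. This is possible because $|b|^2\le c^2+r$. By Assumption 2.2, replacing $b$ by $b'$ changes none of $b^\top x_i$, $\omega^\top b$ and $b^\top(D-\nu I)b$. Put $v=b'-c\omega$ and $\delta_i=\eta_i\omega+\xi_iv/r$. Since $v\perp\omega$ and $|v|^2=r$,

$$w^\top\delta_i=|w|\eta_i,\qquad b'^\top\delta_i=c\eta_i+\xi_i,\qquad|\delta_i|^2=\eta_i^2+\xi_i^2/r .$$

Thus $\|\delta\|\le\rho$, and $F(w;b',\delta)$ equals the objective.

**From a pair to (1).** Given $(b,\delta)$ with $b\notin\mathbb R\omega$, put

$$c=\omega^\top b,\quad v=b-c\omega,\quad r=|v|^2,\quad\eta_i=\omega^\top\delta_i,\quad\xi_i=v^\top\delta_i.$$

Then $\eta_i^2+\xi_i^2/r\le|\delta_i|^2$. This point is therefore feasible, with objective at least $F(w;b,\delta)$. The case $b\in\mathbb R\omega$ follows by continuity of $F$. ∎

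### B.3 Proof of Theorem 3.1

**Inner problem.** On $|w|\le B$, $|b|\le B+1$ and $\|\delta\|\le\rho$, the gradients of $F$ in $w$ and $b$ are bounded by some $G=\operatorname{poly}(\Lambda)$. Take $\varepsilon'=\min\{1/2,\varepsilon/(6G)\}$.

Start from a maximizer $(b,\delta)$. Round $\omega^\top b$ toward zero onto the grid, and increase $|e^\top b|$ by $\varepsilon'$. This loses at most $\varepsilon/3$ and puts $r$ in the range used by the algorithm.

Within the hyperplane $\omega^\top b=c$, each restricted feasible set has polynomial diameter. It contains a ball of inverse-polynomial radius about $(b,r,\eta,\xi)=(c\omega,1,0,0)$. The objective has a polynomial Lipschitz constant on it. The ellipsoid method therefore finds an $\varepsilon/3$-optimal feasible point in polynomially many operations (Nesterov, 2004, Chapter 3). So step 3 returns a pair with $F(w;b',\delta)\ge\bar\phi(w)-2\varepsilon/3$.

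**Outer problem.** Let $g_t$ be the gradient used at the iterate $w_t$. Convexity of $F$ in $w$ gives

$$\bar\phi(w_t)-\bar\phi(\bar w)\le g_t^\top(w_t-\bar w)+2\varepsilon/3.$$

With step size $B/(G\sqrt T)$, the usual telescoping of $|w_t-\bar w|^2$ bounds the average of these inner products by $BG/\sqrt T$. Taking $T\ge(3BG/\varepsilon)^2$ proves the first claim. The second follows from $\phi(\hat w)\le\bar\phi(w^\star)+\varepsilon$ and Proposition 3.1.

All tolerances are inverse-polynomial. For the logistic loss, polynomially many bits of precision therefore suffice. ∎

### B.4 Proof of Lemma 3.1

By Danskin's theorem, $\partial\bar\phi(\bar w)$ is the convex hull of the gradients $\nabla_wF$ at the maximizers. So there are finitely many maximizers $(b^j,\delta^j)$ and probabilities $\pi_j$ such that $\bar w$ minimizes $\sum_j\pi_jF(\cdot\,;b^j,\delta^j)$. The minimum equals $\bar\phi(\bar w)$.

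**(i)** If no maximizer is slack, all refunds in this mixture vanish. The mixture then lies below $\phi$ everywhere, so $\bar\phi(\bar w)\le\phi^\star$.

**(ii)** Put $\bar Q=\sum_j\pi_jQ_{\delta^j}\in\mathcal U_\rho$. Up to a constant, the mixture is $R_{\bar Q}(w)+\gamma|w|^2$ with $\gamma\ge0$. If $\gamma=0$, then $\bar w=b_{\bar Q}$. Otherwise, comparing its values at $\bar w$ and $b_{\bar Q}$ gives $|\bar w|\le|b_{\bar Q}|$.

**(iii)** Optimality in $b$ gives $b=b_{Q_\delta}$. Put $\lambda=\lambda_{\bar w}$, $g_i=\ell_i'(b^\top(x_i+\delta_i))$ and $m=\mathbb E_Ng_i^2$. We must show that $m\le2\lambda\nu$.

The function $F$ depends on $s=e^\top b$ and $a_i=e^\top\delta_i$ only through

$$-\mathbb E_N\,\ell_i(p_i+sa_i)-\tfrac\nu2s^2-\lambda\,\mathbb E_Na_i^2,$$

where the $p_i$ do not depend on $(s,a)$. Since the budget is slack, $(s,a)$ is an unconstrained local maximizer.

Suppose $s\ne0$. Stationarity gives $sg_i+2\lambda a_i=0$ and $\mathbb E_Ng_ia_i+\nu s=0$. These imply $m=2\lambda\nu$.

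Suppose $s=0$ and $m>0$. Setting $a=0$ preserves optimality and the $g_i$. Now move to a small $s$ with $a_i=-s\nu g_i/m$. The value changes by $s^2(\nu/2-\lambda\nu^2/m)+O(s^4)$. This cannot be positive, so $m\le2\lambda\nu$. ∎

## C Proofs of Section 4

We absorb the labels by setting $z_i=y_ix_i$ and replacing $\delta_i$ by $y_i\delta_i$. Write $\ell(v)=\log(1+e^{-v})$. The binary entropy satisfies

$$H(\tau)=\min_v\{\ell(v)+\tau v\},\qquad\text{with the minimum attained where }\tau=-\ell'(v).\tag{3}$$

For an oracle, put $v=b_Q^\top z$ and $\tau=-\ell'(v)=1/(1+e^v)$. Stationarity of $R_Q$ gives

$$\nu|b_Q|^2\le b_Q^\top Db_Q=\mathbb E_Q[\tau v]\le0.28.\tag{4}$$

The last step holds because $\min_v\{0.28(1+e^v)-v\}=1.28+\log0.28>0$.

### C.1 Proof of Theorem 4.1

**Case (i).** We have $\tau v=\psi(\tau)$, where $\psi(\tau)=\tau\log\frac{1-\tau}\tau$. Direct calculation gives

$$\psi''\le-4,\qquad\psi(\tau_\star)=4\beta_\star,\qquad\psi'(\tau_\star)=-\frac{(1-2\tau_\star)^2}{1-\tau_\star}.$$

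Put $k=-\psi'(\tau_\star)/(2\tau_\star)$, which lies in $(0,1)$. The function $\psi(\tau)+k\tau^2$ is concave and stationary at $\tau_\star$, so it is maximal there. By (4), every $Q'\in\mathcal U_\rho$ satisfies

$$\nu|b_{Q'}|^2\le4\beta_\star-k\big(\operatorname{Brier}(Q')-\beta_\star\big)<4\beta_\star .$$

Since $L=1/4$, Theorem 3.2 applies.

**Case (ii).** By Lemma 3.1(i), it suffices to exclude a slack maximizer $(b,\delta)$. Suppose that one exists. Write

$$w=\bar w,\qquad\lambda=|w|^2/8,\qquad A_w=w^\top Dw,\qquad A_b=b^\top Db,\qquad\bar\tau=\sqrt\nu\,|w|/2 .$$

Suppressing the index $i$, put

$$u=w^\top z,\quad u'=w^\top(z+\delta),\quad\sigma=-\ell'(u'),\quad\tau=-\ell'\big(b^\top(z+\delta)\big).$$

Lemma 3.1(ii), (iii) and (4) give $0<\mathbb E_N\tau^2\le\bar\tau^2\le0.07$. In particular $w\neq0$. We bound $\bar\phi(w)-\lambda\rho^2$ from both sides.

**Lower bound.** Put $m=\tau\,w^\top b/|w|^2$. Then

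$$\mathbb E_Nm^2\le\mathbb E_N\tau^2\,|b|^2/|w|^2\le A_b/4\le0.07.$$

Stationarity in $\delta$ gives $\delta=4(\tau b-\sigma w)/|w|^2$. Hence

$$u=u'+4\sigma-4m,\qquad\lambda\|\delta\|^2\le A_b/2+\mathbb E_N[2\sigma^2-4\sigma m].$$

By (3), (4) and Jensen's inequality, $R_{Q_\delta}(b)=\mathbb E_NH(\tau)-A_b/2\le H(\bar\tau)-A_b/2$. Therefore

$$\bar\phi(w)-\lambda\rho^2\ge\mathbb E_N\big[\ell(u')-2\sigma^2+4\sigma m\big]+A_w/2-H(\bar\tau).\tag{5}$$

Let $c_0=\frac32-\log4$. On $[0,1)$, the function $-\log(1-p)-\frac83p^2$ has critical points $1/4$ and $3/4$, and its minimum is $-c_0$. Put $\Psi=\ell(u')-2\sigma^2+4\sigma m+6m^2$. We have $\ell(u')=-\log(1-\sigma)$ and $\ell(u')+u'=-\log\sigma$. Minimizing over $m$ gives

$$\Psi\ge-\log(1-\sigma)-\tfrac83\sigma^2\ge-c_0,$$

$$\Psi+u-2=-\log\sigma-2(1-\sigma)^2-4(1-\sigma)m+6m^2\ge-c_0 .$$

So $\Psi\ge(2-u)_+-c_0$. Testing the SVM objective at $w/2$ gives $\mathbb E_N(2-u)_+\ge2S-A_w/4$. Since $6\,\mathbb E_Nm^2\le0.42$, inequality (5) becomes

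$$\bar\phi(w)-\lambda\rho^2\ge2S+A_w/4-c_0-0.42-H(\bar\tau).\tag{6}$$

**Upper bound.** Put $\tilde\tau=\sqrt{7/8}\,\bar\tau\le1/4$. Concavity of $H$ and $H(1/4)>1/2$ give $H(\tilde\tau)\ge2\tilde\tau\ge8\tilde\tau^2$. For any $\tilde b$, Young's inequality gives

$$\tilde\tau|\tilde b|\rho\le\lambda\rho^2+\tfrac7{16}\nu|\tilde b|^2.$$

By (3), $\ell(v)\ge(H(\tilde\tau)-\tilde\tau v)_+$. So for every $Q\in\mathcal U_\rho$,

$$R_Q(\tilde b)+\lambda\rho^2\ \ge\ \mathbb E_N\big(H(\tilde\tau)-\tilde\tau\,\tilde b^\top z\big)_++\tfrac1{16}\tilde b^\top D\tilde b\ \ge\ S\,H(\tilde\tau).$$

The last step tests the SVM objective at $\tilde\tau\tilde b/H(\tilde\tau)$ and uses $H(\tilde\tau)\ge8\tilde\tau^2$. It follows that $\bar\phi(0)\le\log2+\lambda\rho^2-SH(\tilde\tau)$. By (2) and $H(\tilde\tau)\ge\sqrt{7/8}\,H(\bar\tau)$,

$$\bar\phi(w)-\lambda\rho^2\le\log2-A_w/2-\sqrt{7/8}\,S\,H(\bar\tau).\tag{7}$$

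**Contradiction.** Combine (6) and (7), using $A_w\ge4\bar\tau^2$ and $1-\sqrt{7/8}\,S\le0.38$:

$$2S\le\tfrac32-\log2+0.42+0.38\,H(\bar\tau)-3\bar\tau^2 .$$

By (3) with $v=2$, we have $H(\bar\tau)\le0.127+2\bar\tau$. The last two terms thus sum to at most $0.38\cdot0.127+0.76^2/12<0.097$. Hence $2S<1.324<4/3$, a contradiction. ∎

### C.2 Proof of Corollary 4.1

Let $p_i$ be the probability of the realized label $y_i$, and put $a_i=\eta/p_i\in[0,1]$. Then $\mathbb Ea_i=2\eta$ and $\mathbb Ea_iy_i=0$. Since $(1-u)_+\ge a_i(1-u)$,

$$S\ge\mathbb E_Na_i-\frac{|\mathbb E_Na_iy_ix_i|^2}{2\nu}.$$

The first term has variance at most $1/(4N)$. The subtracted term has mean at most $\mathbb E_N|x_i|^2/(2\nu N)$. Apply Chebyshev's and Markov's inequalities, each with tolerance $\eta-1/3$, and then Theorem 4.1(ii). ∎

### C.3 Proof of Theorem 4.2

Håstad (2001) proved that approximating the size of a maximum cut within any fixed factor below $17/16$ is NP-hard. A maximum cut contains at least half of the edges. So it is NP-hard to estimate the fraction of edges in a maximum cut within $\pm1/100$. We recover this fraction from one coordinate of a nearly optimal predictor.

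**Step 1: A cone that encodes the cut.** Take a graph $(V,E)$ with arbitrarily oriented edges. Put $m_0=\lceil\sqrt{|E|}\rceil$ and $n=|V|+|E|+1$, which we may assume is large. Define an invertible map $M$ on $\mathbb R^{V\cup E}$ by

$$(M\xi)_v=\frac{\xi_v}n,\qquad(M\xi)_{uv}=\frac{\xi_u-\xi_v}{4m_0}+\frac{\xi_{uv}}n .$$

The entries of $M^{-1}$ are polynomially bounded. The number $r=\max_{\|\xi\|_\infty\le1}|M\xi|$ is within $n^{-1/2}$ of $\sqrt{\operatorname{maxcut}}/(2m_0)$. Hence $r\le1$, and estimating $r^2$ within a small absolute constant is NP-hard. Let

$$\mathcal C=\{(s,h)\in\mathbb R^{n-1}\times\mathbb R:\ h\ge0,\ \|M^{-1}s\|_\infty\le1-h\}.$$

This is the convex hull of the apex $(0,1)$ and the base $M[-1,1]^{n-1}\times\{0\}$, so it lies in the unit ball. Write its $2n-1$ defining inequalities as $a_j^\top q\le c_j$, with $c_j\in\{0,1\}$. A point violating each by at most $\epsilon$ is within $\operatorname{poly}(n)\,\epsilon$ of $\mathcal C$: clip $h$ to $[0,1]$, and then clip $M^{-1}s$.

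**Step 2: The sample.** Use a coordinate $0$ and a block $I=\{1,\dots,n\}$. Fix a rational constant $Z$ and a switch $\zeta$ as follows.

- For (a), take $Z\in(2,3]$ and $\zeta=1$, and append an all-zero coordinate $e$.
- For (b), take $Z\in(0,1]$ and $\zeta=0$, and omit all terms below that involve this extra coordinate.

Let $\tau$ solve $\log\frac{1-\tau}\tau=Z^2\tau$. It tends to $\tau_\star$ as $Z\to2$ and to $1/2$ as $Z\to0$. We can therefore choose $Z$ so that $\tau^2>\beta$, and in (b) also $1-Z^2/2>S_0$.

Put $\gamma=\tau Z$ and $\chi=\tau(1-\tau)Z^2$. The vector $w^\circ=\gamma e_0$ minimizes $\ell(Zb_0)+|b|^2/2$.

Let $\theta>0$ be a small rational constant, fixed in Step 5. Put $t=n^{-C}$ and $\rho=t^3$. The notation $\tilde O$ hides polynomials in $n$ that do not depend on $C$. We choose the integer $C$ large enough that every $\tilde O(t)$ term below tends to zero. All labels are $+1$, and the empirical law $P$ has three kinds of atoms:

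- *Probes* $\pm t^{-2}e_k$ for $k\in I$, each of mass $\zeta t^4/2$.
- *Walls* $t^{-8}(\rho\theta c_je_0-a_j)$, with $a_j$ placed in block $I$, each of mass $t^8$.
- An *anchor* $Ze_0$, with the remaining mass $1-\tilde O(t^4)$.

Repeating atoms realizes $P$ with $N=2t^{-8}$ samples. Both $N$ and $\Lambda$ are polynomial in $n$. In (b), the anchor and the walls span the whole space.

Define

$$\Pi(b)=\sum_j\big(a_j^\top b_I-\rho\theta c_jb_0\big)_+ .$$

The loss is $1$-Lipschitz and satisfies $0\le\ell(v)-(-v)_+\le\log2$. By Cauchy–Schwarz, for $|b|\le2$ and any $Q\in\mathcal U_\rho$, the displaced walls therefore contribute $\Pi(b)+\tilde O(t^7)$ to $R_Q(b)$. Note that $\Pi(w^\circ)=0$.

**Step 3: Localization.** At $w^\circ$, the probes' contributions to the gradient of the nominal loss cancel. The anchor contributes $-w^\circ+\tilde O(t^4)$. These atoms contribute $\tilde O(1)$ to the second moment of $P$, so displacing them changes this gradient by $\tilde O(\rho)$. By convexity, for $|b|\le2$ and $Q\in\mathcal U_\rho$,

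$$R_Q(b)-R_Q(w^\circ)\ge\tfrac12|b-w^\circ|^2-\tilde O(\rho)\,|b-w^\circ|+\Pi(b)-\tilde O(t^7).\tag{8}$$

Every oracle has norm at most $\sqrt{2\log2}<2$. So (8) gives $\phi(w^\circ)=\tilde O(\rho^2)$ and

$$|b_Q-w^\circ|=\tilde O(\rho),\qquad\Pi(b_Q)=\tilde O(\rho^2).\tag{9}$$

If $\phi(w)\le2\phi^\star$, then $|w|^2/2\le\log2+\phi(w)$, so $|w|\le2$. Applying (8) with $Q=P$ shows that $|w-w^\circ|=\tilde O(\rho)$ as well.

By (9), $\operatorname{Brier}(Q)=\tau^2+o(1)$ uniformly on $\mathcal U_\rho$. In (b), keeping only the anchor gives $S\ge1-Z^2/2-o(1)$. The required noise conditions therefore hold for large $n$.

**Step 4: Expansion of the regret.** Let $w=w^\circ+\rho p$ and $b=w^\circ+\rho q$, with $|p|,|q|=\tilde O(1)$. Define

$$A(q)=(1+\chi)q_0^2+(1+\zeta/4)|q_I|^2+q_e^2,$$

$$G(q)=\tau^2\big[(1-\chi)^2q_0^2+(1+\zeta Z^2/16)|q_I|^2+q_e^2\big].$$

The probe margins of $b$ are $\pm tq_k$, and $\frac12(\ell(v)+\ell(-v))=\log2+v^2/8+O(v^4)$. Taylor expansion gives

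$$R_P(b)=\text{const}+\Pi(b)+\tfrac12\rho^2A(q)+\tilde O(t^7).$$

For a probe or anchor $z$, let $f_z(\delta)=\ell(w^\top(z+\delta))-\ell(b^\top(z+\delta))$. Both $|(w-b)^\top z|$ and $|w-b|$ are $\tilde O(t)$. We claim that for all $\delta$,

$$|f_z(\delta)-f_z(0)-\nabla f_z(0)^\top\delta|\le\tilde O(t)\,|\delta|^2 .$$

For $|\delta|\le1$, the Hessian of $f_z$ is $\tilde O(t)$, because $\ell''$ is bounded and Lipschitz. For $|\delta|\ge1$, each of the three terms is $\tilde O(t)|\delta|$. This proves the claim.

With $v=p-q$, the gradients are

$$\nabla f_z(0)=\begin{cases}-\tau\rho\,(v-\chi v_0e_0)+\tilde O(\rho^2)&\text{at the anchor,}\\ \pm\tfrac14t\gamma v_ke_0+\tilde O(t^3)&\text{at the probe }\pm t^{-2}e_k.\end{cases}$$

Their $L^2(P)$ norm over these atoms is $\rho\sqrt{G(v)}+\tilde O(t^5)$. By Cauchy–Schwarz, the largest value of the linear term over the ball is $\rho$ times this norm. Hence

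$$\sup_{Q\in\mathcal U_\rho}\big[R_Q(w)-R_Q(b)\big]=\Pi(w)-\Pi(b)+\rho^2\Big[\tfrac12A(p)-\tfrac12A(q)+\sqrt{G(p-q)}\Big]+\tilde O(t^7).$$

Let $\Phi(p)$ be the maximum of the bracket on the right over all $q$ with $q_I\in\theta\gamma\,\mathcal C$. Then

$$\phi(w^\circ+\rho p)=\Pi(w^\circ+\rho p)+\rho^2\big(\Phi(p)+\tilde O(t)\big).\tag{10}$$

For the upper bound in (10), drop $-\Pi(b)$. By (9) and Step 1, every oracle has $q_I$ within $\tilde O(\rho)$ of $\theta\gamma\mathcal C$.

For the lower bound, take a maximizing $q$. It has norm $O(1)$, since $\sqrt G$ is Lipschitz and $A(q)\ge|q|^2$. Multiplying $q_I$ by $1+\rho q_0/\gamma$ moves $q$ by $O(\rho)$ and makes $\Pi(b)=0$.

**Step 5: The limiting game.** The function $\Phi(p)-|p|^2/2$ is convex. The function $\Phi$ is unchanged by negating $p_0$, by negating $p_e$, and by negating the first $n-1$ coordinates of $p_I$ together. Its unique minimizer $p^\star$ therefore lies on the line $p_0=p_e=0$, $p_I=\theta\gamma(0,h)$.

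Let $A_I$ and $G_I$ be the coefficients of $|q_I|^2$ in $A$ and $G$. Let $g$ be the largest ratio of a coefficient of $G$ to the corresponding coefficient of $A$ outside block $I$. Put $\Gamma=G_I/(gA_I)$.

- In (a), $0<\chi\le9/4$, so $(1-\chi)^2<1+\chi$. Hence $g=\tau^2$ and $\Gamma=(16+Z^2)/20$.
- In (b), $0<\chi\le1/4$. Hence $g=\tau^2(1-\chi)^2/(1+\chi)$ and $\Gamma=(1+\chi)/(1-\chi)^2$.

In both cases $\Gamma>1$. In (a), this is exactly the condition $Z>2$, or equivalently $\tau^2<\beta_\star$.

Choose $\theta$ with $9\theta^2\gamma^2G_I\le g^2$. For $|h|\le2$, the quantity $s=G_I|p_I-q_I|^2$ is then at most $g^2$. Maximizing over the coordinates of $q$ outside $I$ gives

$$\max_{a\ge0}\big\{\sqrt{s+ga}-a/2\big\}=\frac g2+\frac s{2g}.$$

The remaining objective in $q_I$ is, up to an additive constant, a positive multiple of $\Gamma|p_I-q_I|^2-|q_I|^2$. This is convex, so its maximum lies at the apex or at a farthest point of the base. On the line we obtain

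$$\Phi=\frac g2+\frac{A_I\theta^2\gamma^2}2\Big[(\Gamma+1)h^2+\max\big\{(\Gamma-1)r^2,\ \Gamma-1-2\Gamma h\big\}\Big].$$

The two branches meet at

$$h^\star=\frac{(\Gamma-1)(1-r^2)}{2\Gamma}\in[0,\tfrac12).$$

The left derivative is negative there and the right derivative is nonnegative. By convexity, $p_I^\star=\theta\gamma(0,h^\star)$. Moreover $\Pi(w^\circ+\rho p^\star)=0$ and $g/2\le\Phi(p^\star)=O(1)$.

**Step 6: Decoding.** Step 3 and (10) give $\phi^\star=\rho^2(\Phi(p^\star)+o(1))$ and $|w^\star|=\gamma+o(1)$.

Suppose that $\phi(w)\le(1+\kappa)\phi^\star$ with $\kappa\le1$, and write $w=w^\circ+\rho p$. By Step 3, (10) applies. Since $\Pi\ge0$ and $\Phi$ is strongly convex,

$$|p-p^\star|^2\le2\kappa\,\Phi(p^\star)+o(1).$$

Thus the last coordinate of $w_I$, divided by $\rho\theta\gamma$, equals $h^\star+O(\sqrt\kappa)+o(1)$. This determines $r^2$ within $O(\sqrt\kappa)+o(1)$, with constants independent of the graph. For a sufficiently small constant $\kappa$, that estimate is NP-hard to obtain by Step 1. ∎
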